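# Minimax Estimation of Stochastic Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax rate for learning a randomized optimal transport map between two arbitrary distributions from $n$ samples of each. The error is the excess transport cost plus the $W_p$ distance from the output distribution to the target. On $[0,1]^d$, the rate was known to lie between $n^{-1/\max(d,2p)}$ and $\widetilde O(n^{-1/(d+2p)})$. We prove that it is $n^{-1/\max(d,2p)}$, except when $(d,p)=(2,1)$, where it is $\sqrt{\ln n/n}$. More generally, on every compact metric space, learning the transport and learning a single distribution have the same minimax risk up to a universal constant. Our estimator places the query in a random batch of source samples, couples the batch optimally with the target samples, and draws from the query's row. We also obtain the optimal dependence on Wasserstein contamination of the data.

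## 1 Introduction

Many learning tasks require transforming one distribution into another while moving each input as little as possible. Examples include domain adaptation, trajectory inference, and the removal of group disparities from predictions. The transformation is learned from samples and then applied to new inputs. Most statistical guarantees for this task assume a unique and smooth optimal map, which is hard to verify and fails whenever mass has to be split.

Nietert and Goldfeld (2025) removed these assumptions by allowing randomized maps and scoring them by an optimality gap plus a feasibility gap. They proved an upper bound of $\widetilde O(n^{-1/(d+2p)})$ and a lower bound of $\Omega(n^{-1/(d\vee 2p)})$, and asked whether the lower bound can be improved. The obstacle to matching it is that an optimal transport can send nearby points far apart. An estimate of the source that is accurate in Wasserstein distance can therefore still produce the wrong output distribution.

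We settle this question for all $d$ and $p$. Our estimator resembles the fair post-processing method of Xian et al. (2024), which coarsens the source, solves a discrete transport problem, and reads a randomized map from the rows of the coupling. In their analysis, coarsening adds bias to the cost, while the error in the output distribution consists of variance alone. Their proof uses the monotonicity of transports on the line. We obtain the same separation in any metric space by coarsening to *random batches* in place of bins, with an exact out-of-bag identity in the role of monotonicity.

To make the resulting rate explicit in every dimension, we also remove the logarithm from the classical bound on empirical measures when $d=2p\ge3$. Finally, we close a second gap left by Nietert and Goldfeld, between the exponents $1/2$ and $1/(p+1)$ for Wasserstein contamination.

**Paper Organization.** Section 2 defines the problem. Section 3 presents the estimator, with minimax rates in Section 3.3 and contamination in Section 3.4. The proofs are in Appendices A and B.

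### 1.1 Related Work

**Transport Map Estimation.** Rates for smooth Brenier maps in $L^2$ were established by Hütter and Rigollet (2021) and Manole et al. (2024), and under privacy by Lalanne et al. (2026). Balakrishnan (2026) measures the distance to the set of all feasible maps, regardless of cost. The closest work is that of Nietert and Goldfeld (2025), whose problem we study. They match their lower bound on the line, and also, up to logarithms and with an inefficient estimator, when a Lipschitz optimal kernel exists.

**Augmented and Minibatch Matchings.** Adding the query to a sample before ranking or matching is a known way to obtain the correct output distribution *on average over the sample*. It appears in conformal prediction (Vovk et al., 2005), mechanism design (Hartline et al., 2011), fair regression (Chzhen and Schreuder, 2022), and dynamic matching (Chen et al., 2023). Our single-batch map is essentially the augmented transport of Ndiaye (2025). Averages of minibatch couplings are studied by Fatras et al. (2020) and Boïté et al. (2026).

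Our problem requires control of the output distribution *given the sample*. We obtain it by combining the augmented matching with bagging (Breiman, 1996) and a convexity argument similar to that of Hoeffding (1963) for U-statistics.

**Empirical Measures.** Convergence in $W_p$ has been studied by Ajtai et al. (1984), Fournier and Guillin (2015), and Weed and Bach (2019), among others. Minimax lower bounds are given by Singh and Póczos (2018). The upper bounds for arbitrary distributions that we know of carry a logarithm at $d=2p$.

## 2 Preliminaries

Let $(\mathcal X,D)$ be a complete separable metric space, and fix $p\in[1,\infty)$. Subsets of $\mathbb R^d$ carry the Euclidean metric, and all distributions have finite $p$-th moments. We write $W_p$ for the $p$-Wasserstein distance and $D_{\rm TV}$ for total variation. Recall that $W_p$ is a metric and that $W_p^p$ is jointly convex.

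A randomized map is a Markov kernel $\kappa$ from $\mathcal X$ to $\mathcal X$. Its output distribution and its cost on a source $\mu$ are
$$\kappa\sharp\mu=\int\kappa(x,\cdot)\,d\mu(x),\qquad \mathrm{cost}_p(\kappa;\mu)=\Big(\iint D(x,y)^p\,\kappa(x,dy)\,d\mu(x)\Big)^{1/p}.$$

**Definition (Transportation Error; Nietert and Goldfeld, 2025).** The error of $\kappa$ for source $\mu$ and target $\nu$ is
$$\mathcal E_p(\kappa;\mu,\nu)=\underbrace{\big[\mathrm{cost}_p(\kappa;\mu)-W_p(\mu,\nu)\big]_+}_{\text{optimality gap}}+\underbrace{W_p(\kappa\sharp\mu,\nu)}_{\text{feasibility gap}}.$$

We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. For $I\subseteq[n]$, let $\hat\mu_I$ be the empirical distribution of $X_I=(X_i)_{i\in I}$. For any distribution $r$, let $\hat r_m$ be the empirical distribution of $m$ independent draws from $r$, and set
$$e_m(r)=\big(\mathbb E\,W_p^p(\hat r_m,r)\big)^{1/p}.$$
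This is nonincreasing in $m$ by convexity, since $\hat r_{m+1}$ is the average of its leave-one-out versions.

**Definition (Minimax Risks).** For compact $\mathcal X$, let
$$R_n=\inf_{\hat\kappa}\sup_{\mu,\nu}\mathbb E\,\mathcal E_p(\hat\kappa;\mu,\nu),\qquad M_n=\inf_{\tilde\nu}\sup_\nu\mathbb E\,W_p(\tilde\nu,\nu),\qquad A_n=\sup_r\mathbb E\,W_p(\hat r_n,r).$$
The infima range over possibly randomized estimators, and the suprema over all distributions on $\mathcal X$.

Thus $R_n$ is the risk of learning a transport, $M_n$ is the risk of learning one distribution, and $A_n$ is the worst-case risk of the empirical distribution.

## 3 Transport via Bagged Couplings

### 3.1 Randomized Transports from Discrete Couplings

For a given target $q$, the transports of Xian et al. (2024) are built as follows:

1. Coarsen the source by binning, and estimate the binned distribution $r$ by a histogram $\tilde r$.
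2. Compute an optimal coupling of $\tilde r$ and $q$.
3. Send each input to a random point drawn from its bin's row of the coupling.

The kernel $g$ of step 3 satisfies $g\sharp\tilde r=q$ exactly. The feasibility error is therefore the distance between $g\sharp r$ and $g\sharp\tilde r$, and it contains no discretization bias.

If $g$ were independent of the data, this distance would be ordinary sampling error in the output space, however irregular $g$ is. The difficulty is that $g$ is fitted to $\tilde r$. On the line, $g$ is monotone, which limits how much it can overfit. In higher dimension, the rounding estimator of Nietert and Goldfeld has the same form, and its analysis bounds the error through $D_{\rm TV}(r,\tilde r)$. With bins of width $h$, this gives $h+(nh^d)^{-1/(2p)}$, whose minimum is of order $n^{-1/(d+2p)}$.

### 3.2 Transports in Metric Spaces via Random Batches

Our estimator has three similar steps, but its exact identity holds on samples that the kernel has not seen.

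> **Algorithm 1** (Bagged Transport)
>
> **Require:** samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, batch size $k\in[n]$, query $x$
>
> 1. Draw a uniform subset $B\subseteq[n]$ of size $k-1$. ▷ *coarsen the source*
> 2. Compute $\pi\gets\mathrm{LP}(x,X_B)$. ▷ *the query occupies row 1*
> 3. **Return** $Y_j$ with probability $k\pi_{1j}$. ▷ *draw from the query's row*

**Steps 1 and 2** (Couple a Random Batch with the Target). For $z\in\mathcal X^k$, consider the linear program
$$\min_{\pi\in\mathbb R_{\ge0}^{k\times n}}\ \sum_{i,j}D(z_i,Y_j)^p\,\pi_{ij}\qquad\text{s.t.}\qquad\sum_j\pi_{ij}=\frac1k\ \ \forall i,\qquad\sum_i\pi_{ij}=\frac1n\ \ \forall j.$$
Let $\mathrm{LP}(z)$ be its optimal solution of least Frobenius norm. This solution is unique, so permuting $z$ permutes its rows. It is Borel in $(z,Y)$, because it is the limit as $\gamma\downarrow0$ of the continuous minimizers obtained by adding $\gamma\|\pi\|_F^2$ to the objective. Given the costs, it is computable in polynomial time.

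**Step 3** (Read the Transport). Each batch defines a kernel $g_B$, and the algorithm samples from their average:
$$g_B(x,\cdot)=k\sum_j\mathrm{LP}(x,X_B)_{1j}\,\delta_{Y_j},\qquad\hat\kappa=\operatorname*{avg}_{|B|=k-1}g_B.$$
The batch is redrawn for every query, so the kernel $\hat\kappa$ is a deterministic function of the samples.

The counterpart of $g\sharp\tilde r=q$ is the following identity.

**Lemma 1 (Out-of-Bag Identity).** *For every realization of the samples, with $B^c=[n]\setminus B$,*
$$\operatorname*{avg}_{|B|=k-1}g_B\sharp\hat\mu_{B^c}=\hat\nu_n,\qquad\operatorname*{avg}_{|B|=k-1}\mathrm{cost}_p^p(g_B;\hat\mu_{B^c})=\operatorname*{avg}_{|T|=k}W_p^p(\hat\mu_T,\hat\nu_n).$$

In each term on the left, $g_B$ is independent of $\hat\mu_{B^c}$. This yields the accuracy guarantee.

**Theorem 2.** *Let $m=n-k+1$, and let $r_0=g_{[k-1]}\sharp\mu$ be the random output distribution of a single batch. Then $\mathbb E\,r_0=\nu$, and*
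$$\mathbb E\,W_p^p(\hat\kappa\sharp\mu,\hat\nu_n)\le\mathbb E\,e_m(r_0)^p,\qquad\mathbb E\,\mathrm{cost}_p^p(\hat\kappa;\mu)=\mathbb E\,W_p^p(\hat\mu_k,\hat\nu_n).\tag{1}$$
*Consequently,*
$$\mathbb E\,\mathcal E_p(\hat\kappa;\mu,\nu)\le\underbrace{e_k(\mu)}_{\text{bias}}+\underbrace{2\big(\mathbb E\,e_m(r_0)^p\big)^{1/p}+3e_n(\nu)}_{\text{variance}}.\tag{2}$$

The batch size plays the role of the number of bins: a larger $k$ reduces the bias, which enters only through the cost. The variance, however, depends on the number $n-k+1$ of held-out samples. We can therefore take $k$ proportional to $n$ without harming the rate.

### 3.3 Statistical Analysis

Our main result reduces transport estimation to distribution estimation, with constants that depend on neither the space nor $p$.

**Theorem 3.** *For every compact metric space, every $p\ge1$, and every $n\ge3$,*
$$M_n\le R_n\le864\,M_n\qquad\text{and}\qquad\frac{A_n}{144}\le M_n\le A_n.$$
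*The upper bound on $R_n$ is attained by Algorithm 1 with $k=\lceil n/2\rceil$.*

On the cube, this answers the question of Nietert and Goldfeld.

**Theorem 4.** *For $\mathcal X=[0,1]^d$ and $n\ge3$, with constants depending only on $d$ and $p$,*
$$R_n\asymp\begin{cases}\sqrt{\ln n/n}&\text{if }(d,p)=(2,1),\\ n^{-1/(d\vee2p)}&\text{otherwise.}\end{cases}$$

For example, when $p=2$ and $d=4$, error $\tau$ requires $\Theta(\tau^{-4})$ samples, whereas the previous bound was $\widetilde O(\tau^{-8})$.

Because $\mathbb E\,r_0=\nu$, moment bounds on the target carry over to $r_0$. This gives the same exponent for unbounded distributions.

**Corollary 5.** *Let $\mu,\nu$ be distributions on $\mathbb R^d$ with $s$-th moments at most $1$, and let $k=\lceil n/2\rceil$. If $s>2p$, then*
$$\mathbb E\,\mathcal E_p(\hat\kappa;\mu,\nu)=O_{d,p,s}\big(n^{-1/(d\vee2p)}\big),$$
*with an additional factor $(\ln n)^{1/p}$ when $d=2p$. If $s=2p$, the error is $O_{d,p,\gamma}(n^{-1/(d\vee2p)+\gamma})$ for every $\gamma>0$.*

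The earlier rate of $\widetilde O(n^{-1/(d+2p)})$ required a sub-Gaussian target.

### 3.4 Contaminated Samples

Let all distributions be supported on $[0,1]^d$. We call $\tilde\mu$ an *$(\eta,\rho)$-contamination* of $\mu$ if some $\mu'$ satisfies $W_p(\mu,\mu')\le\rho$ and $D_{\rm TV}(\mu',\tilde\mu)\le\eta$. Suppose that the samples are drawn independently from arbitrary contaminations $\tilde\mu$ and $\tilde\nu$, while the error is measured against $(\mu,\nu)$.

**Theorem 6.** *For known $\eta,\rho\in[0,1]$ and $n\ge3$, the minimax risk in this model is*
$$\Theta_{d,p}\big(\eta^{1/p}+\rho^{1/(p+1)}+R_n\big).$$
*Moreover, the lower bound $\rho^{1/(p+1)}/(48p)$ holds against an adversary that only moves each source sample by at most $\rho$.*

Nietert and Goldfeld consider a stronger adversary, which corrupts the realized samples. In fixed dimension, their upper and lower bounds depend on $\rho$ as $\rho^{1/(p+1)}$ and $\rho^{1/2}$. The last statement of Theorem 6 applies to their model and shows that $1/(p+1)$ is the correct exponent. Our upper bound, with its optimal dependence on $n$, is proved only for independent samples.

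## 4 Conclusion and Future Work

We showed that, in the minimax sense and without regularity assumptions, a stochastic optimal transport can be learned as accurately as its target distribution. The estimator reads a randomized map from discrete couplings, and averaging over random batches turns its feasibility gap into held-out sampling error.

Three questions remain. First, Algorithm 1 solves a new transport problem for each query, and it would be useful to reach the same rate with a precomputed table. Second, we do not know whether the upper bound in Theorem 6 holds when the adversary sees the samples. Third, our kernel stores the raw data, so a differentially private version would need further ideas.

## A Empirical Convergence in the Critical Dimension

This section proves the bound needed for the case $d=2p\ge3$ of Theorem 4. Throughout, $p=d/2>1$, and $C$ denotes a constant that depends only on $d$ and may change between lines.

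**Proposition 7.** *For every distribution $r$ on $[0,1]^d$ and every $n\ge2$, we have $\mathbb E\,W_p^p(\hat r_n,r)\le Cn^{-1/2}$.*

The usual dyadic argument pays $n^{-1/2}$ at each of about $\ln n$ scales. We avoid this by ending the subdivision wherever the two dual potentials are well separated.

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. A cube $Q$ has side $\ell_Q$ and volume $|Q|$, so $\ell_Q^p=|Q|^{1/2}$. Its ancestor $t$ levels above is denoted by $Q^t$.

**Lemma 8.** *Let $\alpha,r$ be distributions on $[0,1]^d$, and let $J\ge1$. For a dyadic cube $P$, put $\xi_P=\sum_{P'}|(\alpha-r)(P')|$, where $P'$ ranges over the children of $P$. There is a partition $\mathcal L$ of $[0,1]^d$ into dyadic cubes of levels in $[J]$ such that*
$$W_p^p(\alpha,r)\le C2^{-Jp}+\sum_{Q\in\mathcal L}\ell_Q^p\Big(C\sum_{t=1}^{\mathrm{level}(Q)}2^{-t(d-1)}\xi_{Q^t}-r(Q)\Big).$$

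*Proof.* By Kantorovich duality, there are continuous functions $\varphi,\psi$ with $\varphi(x)-\psi(y)\le\|x-y\|^p$ for all $x,y$, and
$$W_p^p(\alpha,r)=\int\varphi\,d\alpha-\int\psi\,dr.$$
Write $\varphi_Q=\sup_Q\varphi$ and $\psi_Q=\inf_Q\psi$. For any two cubes,
$$\varphi_Q-\psi_{Q'}\le\operatorname{diam}(Q\cup Q')^p.\tag{3}$$
Starting from the root, split a cube $Q$ if its level is less than $J$ and $\psi_Q-\varphi_Q<\ell_Q^p$. The root is split, because $\sup\varphi-\inf\psi\ge W_p^p(\alpha,r)\ge0$. Let $\mathcal L$ be the set of leaves.

**A Piecewise Constant Potential.** On a leaf $Q$ with parent $P$, define
$$G=\min(\varphi_P,\ \psi_Q-\ell_Q^p).$$
By (3),
$$\varphi_P-C\ell_Q^p\le G\le\varphi_P\quad\text{on }Q.\tag{4}$$
By definition, $\psi\ge G+\ell_Q^p$ on $Q$. If $Q$ has level less than $J$, then $\psi_Q-\ell_Q^p\ge\varphi_Q$ because $Q$ was not split. Since also $\varphi_P\ge\varphi_Q$, we get $\varphi\le G$ on $Q$. If $Q$ has level $J$, then (4) gives $\varphi\le G+C2^{-Jp}$ on $Q$. Therefore
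$$W_p^p(\alpha,r)\le C2^{-Jp}+\int G\,d(\alpha-r)-\sum_{Q\in\mathcal L}\ell_Q^p\,r(Q).\tag{5}$$

**Jumps of the Potential.** Let $Q,Q'$ be leaves whose closures meet, with $\ell_Q\ge\ell_{Q'}$ and parents $P,P'$. Using (3) and the fact that $P'$ was split,
$$\varphi_P\le\psi_{P'}+C\ell_Q^p\le\varphi_{P'}+C\ell_Q^p.$$
The same holds with $P$ and $P'$ exchanged. By (4), the values of $G$ on $Q$ and $Q'$ differ by at most $C\ell_Q^p$.

Now let $P$ be any split cube, and charge each interface between two leaves inside $P$ to the larger leaf. A leaf $Q$ is charged an area of at most $2d\,\ell_Q^{d-1}$. The variation of $G$ in the interior of $P$ is therefore at most $C\sum_{Q\in\mathcal L,\,Q\subset P}\ell_Q^{p+d-1}$.

Let $\langle G\rangle_P$ be the Lebesgue average of $G$ on $P$. The Poincaré inequality for functions of bounded variation bounds $\int_P|G-\langle G\rangle_P|\,dx$ by $C\ell_P$ times this variation. So for every child $P'$ of $P$,
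$$|\langle G\rangle_{P'}-\langle G\rangle_P|\le C\sum_{Q\in\mathcal L,\,Q\subset P}\ell_Q^p\,(\ell_Q/\ell_P)^{d-1}.\tag{6}$$

**Summing over Scales.** At every point of the cube,
$$G=\langle G\rangle_{[0,1]^d}+\sum_{P\text{ split}}\ \sum_{P'\text{ child of }P}\big(\langle G\rangle_{P'}-\langle G\rangle_P\big)\mathbf 1_{P'}.$$
Integrate this against $\alpha-r$, which has total mass zero. Applying (6) and substituting into (5) proves the lemma. ∎

*Proof of Proposition 7.* Apply Lemma 8 with $\alpha=\hat r_n$ and $J=\lceil(\log_2n)/d\rceil$, so that $n\le2^{Jd}\le2^dn$. Let $\theta_t=(2^{p-1}-1)2^{-t(p-1)}$, which sums to one over $t\ge1$. We divide the term $r(Q)$ among the values of $t$ with these weights, take positive parts, and extend the sum to all cubes:
$$W_p^p(\hat r_n,r)\le\frac C{\sqrt n}+\sum_{t=1}^J\sum_{j=t}^J\sum_{Q\in\mathcal D_j}|Q|^{1/2}\Big[C2^{-t(d-1)}\xi_{Q^t}-\theta_tr(Q)\Big]_+.\tag{7}$$
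By Cauchy–Schwarz and the binomial variance, $\mathbb E\,\xi_P^2\le2^dr(P)/n$. Terms with $r(Q^t)=0$ vanish almost surely, and we omit them. Call a remaining pair $(Q,t)$ *light* if $r(Q)<2^{-td}r(Q^t)/4$, and *heavy* otherwise. This classification does not depend on the sample.

**Heavy Pairs.** For $b>0$ we have $[a-b]_+\le a^2/(4b)$. The expected contribution of a heavy pair is thus at most
$$C|Q|^{1/2}\,\frac{2^{-2t(d-1)}\,r(Q^t)}{n\,\theta_t\,r(Q)}\le\frac Cn\,|Q|^{1/2}\,2^{-t(d-p-1)}=\frac Cn\,|Q|^{1/2}\,2^{-t(p-1)}.$$
Moreover,
$$\sum_{j\le J}\sum_{Q\in\mathcal D_j}|Q|^{1/2}=\sum_{j\le J}2^{jd/2}\le C\sqrt n.$$
Since $p>1$, the sum over $t$ converges, and the heavy pairs contribute at most $Cn^{-1/2}$.

**Light Pairs.** Fix $P\in\mathcal D_{j-t}$ with $r(P)>0$. Let $\lambda_{P,t}$ be the fraction of its $2^{td}$ descendants $Q\in\mathcal D_j$ for which $(Q,t)$ is light. Dropping the negative term in (7), their total expected contribution is at most
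$$C\lambda_{P,t}2^{td}\cdot2^{-td/2}|P|^{1/2}\cdot2^{-t(d-1)}\sqrt{\frac{r(P)}n}=\frac C{\sqrt n}\,2^{-t(p-1)}\lambda_{P,t}\sqrt{|P|\,r(P)}.$$
The numbers $z_Q=2^{td}r(Q)/r(P)$ average to one over all these descendants, and $z_Q<1/4$ for the light ones. Hence
$$\sqrt{|P|\,r(P)}-\sum_{Q\in\mathcal D_j,\,Q\subset P}\sqrt{|Q|\,r(Q)}=\frac{\sqrt{|P|\,r(P)}}2\operatorname*{avg}_Q\big(1-\sqrt{z_Q}\big)^2\ge\frac{\lambda_{P,t}}8\sqrt{|P|\,r(P)}.$$
Let $H_j=\sum_{Q\in\mathcal D_j}\sqrt{|Q|\,r(Q)}$, which lies in $[0,1]$ by Cauchy–Schwarz. Summing over $P$ and telescoping in $j$, the light pairs contribute at most
$$\frac C{\sqrt n}\sum_{t=1}^J2^{-t(p-1)}\sum_{j=t}^J(H_{j-t}-H_j)\le\frac C{\sqrt n}\sum_{t\ge1}t\,2^{-t(p-1)}\le\frac C{\sqrt n}.\qquad∎$$

## B Proofs for Section 3

We first analyze Algorithm 1, then prove the minimax results, and finish with contamination.

*Proof of Lemma 1.* Draw a uniform $B$ of size $k-1$ and then a uniform $i\notin B$. The set $T=B\cup\{i\}$ is then uniform among sets of size $k$, and $i$ is uniform in $T$. Therefore
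$$\operatorname*{avg}_Bg_B\sharp\hat\mu_{B^c}=\operatorname*{avg}_T\frac1k\sum_{i\in T}g_{T\setminus\{i\}}(X_i,\cdot).$$
Permuting the input of $\mathrm{LP}$ permutes the rows of its output. So $\frac1kg_{T\setminus\{i\}}(X_i,\cdot)$ is the row of index $i$ in the single coupling $\mathrm{LP}(X_T)$. These rows sum to $\hat\nu_n$, which proves the first identity. Their costs sum to $W_p^p(\hat\mu_T,\hat\nu_n)$, and the same change of variables proves the second. ∎

*Proof of Theorem 2.* Let $B$ be a uniform batch, independent of the samples $(X,Y)$. Given $(X,Y,B)$, draw $Z_i\sim g_B(X_i,\cdot)$ independently for $i\notin B$, and let
$$\zeta=\frac1m\sum_{i\notin B}\delta_{Z_i}.$$

**Feasibility.** First condition on $(X,Y)$. By the definition of $\hat\kappa$ and by Lemma 1,
$$\mathbb E[g_B\sharp\mu\mid X,Y]=\hat\kappa\sharp\mu,\qquad\mathbb E[\zeta\mid X,Y]=\hat\nu_n.$$
Both are finite mixtures, so joint convexity gives
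$$W_p^p(\hat\kappa\sharp\mu,\hat\nu_n)\le\mathbb E\big[W_p^p(g_B\sharp\mu,\zeta)\mid X,Y\big].\tag{8}$$

Now condition instead on $(B,X_B,Y)$. The kernel $g_B$ is fixed, and the points $X_i$ with $i\notin B$ are independent draws from $\mu$. The $Z_i$ are therefore $m$ independent draws from $g_B\sharp\mu$, and
$$\mathbb E\big[W_p^p(g_B\sharp\mu,\zeta)\mid B,X_B,Y\big]=e_m(g_B\sharp\mu)^p.$$
Since $g_B\sharp\mu$ has the same law as $r_0$, taking expectations in (8) proves the first part of (1). The two conditionings also give $\mathbb E\,r_0=\mathbb E\,\zeta=\mathbb E\,\hat\nu_n=\nu$.

**Cost.** The quantity $\mathrm{cost}_p^p$ is linear in the kernel and in the source, and $g_B$ is independent of $\hat\mu_{B^c}$ for each fixed $B$. So
$$\mathbb E\,\mathrm{cost}_p^p(\hat\kappa;\mu)=\operatorname*{avg}_B\mathbb E\,\mathrm{cost}_p^p(g_B;\hat\mu_{B^c})=\mathbb E\,W_p^p(\hat\mu_k,\hat\nu_n),$$
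where the last step is Lemma 1.

**Error Bound.** Let $F=W_p(\hat\kappa\sharp\mu,\nu)$ and $O=\mathrm{cost}_p(\hat\kappa;\mu)-W_p(\mu,\nu)$. Since
$$\mathrm{cost}_p(\hat\kappa;\mu)\ge W_p(\mu,\hat\kappa\sharp\mu)\ge W_p(\mu,\nu)-F,$$
we have $O\ge-F$, and hence $\mathcal E_p=[O]_++F\le O+2F$. By (1) and the triangle, Jensen, and Minkowski inequalities,
$$\mathbb E\,O\le e_k(\mu)+e_n(\nu),\qquad\mathbb E\,F\le\big(\mathbb E\,e_m(r_0)^p\big)^{1/p}+e_n(\nu).$$
Combining these gives (2). ∎

The proof of Theorem 3 uses two lower bounds on $M_n$. Let $\Delta$ be the diameter of the compact space $\mathcal X$. The first bound is the standard two-point argument.

**Lemma 9.** $M_n\ge\Delta\,n^{-1/(2p)}/16$.

*Proof.* Take two points at distance $\Delta$, and let $t=1/(4\sqrt n)$. Let $\nu_0$ give them masses $(\frac12,\frac12)$, and let $\nu_1$ give them masses $(\frac12+t,\frac12-t)$. Then
$$W_p(\nu_0,\nu_1)=\Delta t^{1/p}\ge\Delta n^{-1/(2p)}/4.$$
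Also $\mathrm{KL}(\nu_1^{\otimes n}\|\nu_0^{\otimes n})\le4nt^2=1/4$, so Pinsker's inequality gives $D_{\rm TV}(\nu_0^{\otimes n},\nu_1^{\otimes n})\le1/2$. Le Cam's bound
$$M_n\ge\tfrac12W_p(\nu_0,\nu_1)\big(1-D_{\rm TV}(\nu_0^{\otimes n},\nu_1^{\otimes n})\big)$$
completes the proof. ∎

**Lemma 10.** *For $n\ge3$, $k=\lceil n/2\rceil$, and every distribution $r$ on $\mathcal X$, we have $e_k(r)\le144\,M_n$.*

*Proof.* Draw $U_1,\dots,U_k$ independently from $r$. Let $w_j$ be the expected $W_p$ distance between their empirical distribution and the one obtained by redrawing a fixed set of $j$ of them.

For $j\ge1$, cover $[k]$ by $\lceil k/j\rceil\le2k/j$ sets of size $j$, and redraw these sets in turn. Every intermediate tuple has law $r^{\otimes k}$, and the last is independent of the first. The triangle inequality gives
$$w_j\ge\frac j{2k}\,w_k,\tag{9}$$
which also holds for $j=0$.

Use $\nu=\frac1k\sum_i\delta_{U_i}$ as a random target. Its sample is $Y_t=U_{I_t}$ for $t\in[n]$, with independent uniform indices $I_t$. Let $N$ be the set of indices that are never drawn, and form $\nu'$ by redrawing $U_i$ for $i\in N$. The pairs $(\nu,Y)$ and $(\nu',Y)$ have the same law. By the triangle inequality and (9), every estimator $\tilde\nu$ satisfies
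$$\mathbb E\,W_p(\tilde\nu,\nu)\ge\frac12\,\mathbb E\,W_p(\nu,\nu')=\frac12\,\mathbb E\,w_{|N|}\ge\frac{w_k}4\Big(1-\frac1k\Big)^n\ge\frac{w_k}{64}.$$
The last step uses $n\le2k$ and $k\ge2$. Thus $w_k\le64M_n$.

It remains to pass to $p$-th moments. Let $S=W_p^p(\hat r_k,\hat r_k')$ for two independent empirical distributions. Then $w_k=\mathbb E\,S^{1/p}$, and $e_k(r)^p\le\mathbb E\,S$ by convexity. Changing one of the $2k$ points changes $S$ by at most $\Delta^p/k$, so the Efron–Stein inequality gives
$$\operatorname{Var}S\le\frac{\Delta^{2p}}{2k}\le\frac{\Delta^{2p}}n.$$
A median of $S$ is at most $(2w_k)^p$ by Markov's inequality, and the mean is within one standard deviation of any median. Therefore
$$e_k(r)\le2w_k+\Delta n^{-1/(2p)}\le128M_n+16M_n,$$
where the last step uses Lemma 9. ∎

*Proof of Theorem 3.* When $\mu$ is a fixed point mass, any kernel estimator $\hat\kappa$ yields the estimator $\hat\kappa\sharp\mu$ of $\nu$, whose error is at most $\mathcal E_p$. Hence $M_n\le R_n$.

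For $k=\lceil n/2\rceil$, both $m$ and $n$ are at least $k$. By (2), the monotonicity of $e_m$, and Lemma 10,
$$R_n\le6\sup_re_k(r)\le864M_n.$$
Finally, $M_n\le A_n\le\sup_re_k(r)\le144M_n$. ∎

For the explicit rates, we use two published results.

**Theorem 11 (Fournier and Guillin, 2015, Theorem 1).** *Fix $d$ and $p$. For all $s>p$, apart from one exceptional value that is at most $2p$, every distribution $r$ on $\mathbb R^d$ satisfies*
$$e_m(r)^p\le C_{d,p,s}\Big(\int\|y\|^s\,dr(y)\Big)^{p/s}\Big(L_m\,m^{-p/(d\vee2p)}+m^{-(s-p)/s}\Big),$$
*where $L_m=\ln(1+m)$ if $d=2p$, and $L_m=1$ otherwise.*

For $s>2p$, the last term is dominated by the one before it.

**Theorem 12 (Ajtai et al., 1984; Bobkov and Ledoux, 2021).** *For every distribution $r$ on $[0,1]^2$, we have $\mathbb E\,W_1(\hat r_n,r)=O(\sqrt{\ln n/n})$, with a universal constant. The uniform distribution attains this order.*

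*Proof of Theorem 4.* By Theorem 3, it suffices to determine the order of $A_n$. Theorem 12 does so for $(d,p)=(2,1)$.

In all other cases, $A_n\le\sup_re_n(r)=O(n^{-1/(d\vee2p)})$. This follows from Theorem 11 with $s=3p$ when $d\ne2p$, and from Proposition 7 when $d=2p\ge3$.

Conversely, $A_n\ge M_n=\Omega(n^{-1/(2p)})$ by Lemma 9. By a volume bound, at least half of the cube lies at distance $\Omega_d(n^{-1/d})$ from any set of $n$ points. Taking $r$ uniform gives $A_n=\Omega(n^{-1/d})$. ∎

*Proof of Corollary 5.* Since $\mathbb E\,r_0=\nu$ and $p/s<1$, Jensen's inequality gives
$$\mathbb E\Big(\int\|y\|^s\,dr_0\Big)^{p/s}\le\Big(\int\|y\|^s\,d\nu\Big)^{p/s}\le1.$$
For $s>2p$, apply Theorem 11 to each term of (2). For $s=2p$, apply the same argument with a non-exceptional moment order $s'<2p$ close to $2p$, noting that $(s'-p)/s'\to1/2$ as $s'\to2p$. ∎

*Proof of Theorem 6.* We prove the upper bound and then each term of the lower bound.

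**Upper Bound.** As in Nietert and Goldfeld (2025), we randomize the input so that a Wasserstein perturbation becomes a perturbation in total variation. For kernels $\kappa,\lambda$ and distributions on the cube,
$$\begin{aligned}
\mathcal E_p(\kappa\circ\lambda;\mu,\nu)&\le\mathcal E_p(\kappa;\lambda\sharp\mu,\nu)+2\,\mathrm{cost}_p(\lambda;\mu),\\
\mathcal E_p(\kappa;\alpha,\nu)&\le\mathcal E_p(\kappa;\alpha,\tilde\nu)+2W_p(\nu,\tilde\nu),\\
\mathcal E_p(\kappa;\alpha,\tilde\nu)&\le\mathcal E_p(\kappa;\tilde\alpha,\tilde\nu)+3\sqrt d\,D_{\rm TV}(\alpha,\tilde\alpha)^{1/p}.
\end{aligned}\tag{10}$$
The first two lines appear in their paper and follow from the triangle inequality. The third holds because each of $\mathrm{cost}_p(\kappa;\alpha)$, $W_p(\alpha,\tilde\nu)$, and $W_p(\kappa\sharp\alpha,\tilde\nu)$ changes by at most $\sqrt d\,D_{\rm TV}(\alpha,\tilde\alpha)^{1/p}$ when $\alpha$ is replaced by $\tilde\alpha$.

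If $\rho=0$, let $\lambda$ be the identity. Otherwise, let $K=\lceil\rho^{-1/(p+1)}\rceil$, and let $\lambda$ send $x$ to $\lfloor Kx+U\rfloor/K$ coordinatewise, with $U$ uniform on $[0,1)^d$. This moves each point by at most $\sqrt d/K$. Using the same $U$ for two inputs shows that
$$D_{\rm TV}\big(\lambda(x,\cdot),\lambda(x',\cdot)\big)\le K\sqrt d\,\|x-x'\|.$$
In both cases, it follows that
$$\mathrm{cost}_p(\lambda;\mu)\le\sqrt d\,\rho^{1/(p+1)},\qquad D_{\rm TV}(\lambda\sharp\mu,\lambda\sharp\tilde\mu)\le\eta+2\sqrt d\,\rho^{p/(p+1)}.$$
We also have $W_p(\nu,\tilde\nu)\le\rho+\sqrt d\,\eta^{1/p}$.

Apply $\lambda$ independently to each source sample, build $\hat\kappa$ from the results with $k=\lceil n/2\rceil$, and return $\hat\kappa\circ\lambda$. Theorem 3 gives $\mathbb E\,\mathcal E_p(\hat\kappa;\lambda\sharp\tilde\mu,\tilde\nu)\le864R_n$. The upper bound follows from (10) with $\alpha=\lambda\sharp\mu$ and $\tilde\alpha=\lambda\sharp\tilde\mu$.

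**Lower Bounds in $n$ and $\eta$.** The risk is at least $R_n$, since the data may be clean. For the rest of the proof, identify $t\in[0,1]$ with $(t,0,\dots,0)$.

Take $\mu=\delta_0$. The targets $\delta_0$ and $(1-\eta)\delta_0+\eta\delta_1$ can both be contaminated to $\delta_0$, and they are at $W_p$ distance $\eta^{1/p}$. The risk is therefore at least $\eta^{1/p}/2$.

**Lower Bound in $\rho$.** Assume $\rho>0$, and set
$$\sigma=\rho^{1/(p+1)}\in[\rho,1],\qquad a=\frac{1-\sigma}2,\qquad b=\frac{1+\sigma}2,\qquad\nu=\frac{\delta_0+\delta_1}2.$$
Let $U$ be uniform on $[a-\sigma,b+\sigma]$. Let $\mu_0$ and $\mu_1$ be the laws of $U$ and $U+\rho$ after clipping to $[a,b]$. Then $\mu_0$ has mass $1/3$ at each of $a$ and $b$, and
$$\mu_1-\mu_0=\frac{\sigma^p}3(\delta_b-\delta_a).\tag{11}$$
The two laws are coupled within distance $\rho$, so the adversary can present samples from $\mu_0$ under either source. It thus suffices to show that every kernel $\kappa$ satisfies
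$$\tau:=\max_{i\in\{0,1\}}\mathcal E_p(\kappa;\mu_i,\nu)\ge\frac\sigma{24p},$$
since the larger of the two expected errors is then at least $\sigma/(48p)$. Suppose instead that $\tau<\sigma/(24p)$.

Let $\Gamma=\{y:y_1\ge1/2\}$. For each $i$, draw $X\sim\mu_i$ and $V\sim\kappa(X,\cdot)$, and couple $Z\sim\nu$ optimally with $V$. If $\mathbf 1_\Gamma(V)\ne Z$, then $\|V-Z\|\ge1/2$. Markov's inequality gives
$$\Pr(\mathbf 1_\Gamma(V)\ne Z)\le(2\tau)^p,\qquad\text{so}\qquad\big|\kappa\sharp\mu_i(\Gamma)-\tfrac12\big|\le(2\tau)^p.\tag{12}$$

Now take $i=0$. Write $W=W_p(\mu_0,\nu)$ and $L=(\mathbb E|X-Z|^p)^{1/p}$. Then $W\le L\le b$, and $L\le W+\tau$ by Minkowski's inequality. By the symmetry of $\mu_0$, sending each point to the nearer of $0$ and $1$ is feasible, so $W^p=\mathbb E\min(X,1-X)^p$.

Let $w=\Pr(X=a,Z=1)+\Pr(X=b,Z=0)$. On these two events, the cost exceeds its pointwise minimum by $b^p-a^p\ge b^{p-1}\sigma$. Hence
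$$w\,b^{p-1}\sigma\le L^p-W^p\le p\,b^{p-1}\tau,$$
which gives $w<1/24$. Together with (12) and $(2\tau)^p<1/12$, this yields
$$\tfrac13\big(\kappa(a,\Gamma)+1-\kappa(b,\Gamma)\big)\le w+(2\tau)^p<\tfrac16.$$
Thus $\kappa(b,\Gamma)-\kappa(a,\Gamma)\ge1/2$. Finally, (11) and (12) give
$$\frac{\sigma^p}6\le\kappa\sharp\mu_1(\Gamma)-\kappa\sharp\mu_0(\Gamma)\le2(2\tau)^p.$$
This implies $\tau\ge\sigma/24$, a contradiction. ∎
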